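\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{R_{max}}

\title{Safe Policy Improvement in Model-Based Offline Meta-Reinforcement Learning: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline meta-reinforcement learning can regularize a task policy toward both the behavior policy and a meta-policy. The main theorem of \citet{lin} bounds from below the gain of the resulting policy over each of the two. We give a self-contained proof of these bounds in about a page, with sharper constants and with one exponent corrected. The proof writes the conservative penalty in terms of harmonic means and uses a single inequality for changes of policy and of dynamics. The published theorem also asserts that the margin over the meta-policy is positive for large regularization weights. That clause is false, so the theorem cannot be proved exactly as printed. Under the hypotheses of its part (a), the published margin is never positive. In the regime of its part (b), the learnt policy equals the meta-policy. We prove the rest of the theorem and give valid conditions for strict improvement over both policies.
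\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a new policy cannot be tested before deployment, so guarantees relative to existing policies matter. Offline Meta-RL offers two such policies: the behavior policy $\pi_\beta$ that generated the data, and a meta-policy $\pi_c$ trained on related tasks. The MerPO algorithm of \citet{lin} penalizes the distance to both in its within-task module, RAC. Their Theorem~1 says that, with high probability, the return of RAC exceeds those of $\pi_c$ and $\pi_\beta$ by explicit margins $\xi_1$ and $\xi_2$, and that large weights make these margins positive.

The original proof takes several pages. It imports a simulation lemma from \citet{combo}, a sampling bound from \citet{cql}, and two lemmas on time-indexed marginals from \citet{mbpo}. Its longest step estimates the conservative penalty by splitting a difference of products, with a case analysis for each piece. This leads to the question we study:

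\emph{What is the least one needs to prove this guarantee, and when are its margins positive?}

Our answer has three parts.

(1) We prove both performance bounds from two short lemmas and one comparison, importing none of the results above (Theorem~\ref{thm:main}). One identity replaces the longest step of the original proof. It also removes the dependence of the Lipschitz constant on the data distribution.

(2) We show that the printed statement needs two corrections. The claim that $\xi_1>0$ for large weights is false (Theorem~\ref{thm:limits} and Section~\ref{sec:ex}), and a factor $\gamma^2$ in the sampling error must be $\gamma$ (Appendix~\ref{ap:const}). These are the only respects in which we prove less than was stated, and we disprove the printed version of each.

(3) We give two sufficient conditions for strict improvement over both policies (Proposition~\ref{prop}).

\section{Related Work}

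\textbf{Safe policy improvement.} The method of comparing a penalized optimizer with a baseline in an estimated model, and then paying for the estimation error, is used for CQL \citep{cql} and COMBO \citep{combo}. \citet{lin} handle two baselines through the triangle inequality. We keep both ideas. \citet{yue} carry the argument of Lin et al., including the splitting step, over to federated RL with a model-free penalty. We know of no earlier simplification or correction of the theorem.

\textbf{Perturbation bounds and penalties.} Our Lemma~\ref{lem:flow} is a standard estimate, which we reprove. Versions appear in \citet{cpo}, \citet[Section~3]{metelli} and \citet{fan}. The expression in Lemma~\ref{lem:nu} is the known arithmetic--harmonic mean divergence \citep[Section~7.5]{lanteri}, a weighted Vincze--Le Cam divergence. Our step is to recognize the conservative penalty in this form and read off its Lipschitz constant. Theorem~\ref{thm:limits}(b) is an instance of the exact penalty principle \citep{clarke}.

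\section{Preliminaries}

We fix one task and work in the tabular setting of \citet[Appendices B and C]{lin}. The true Markov decision process (MDP) $\M$, the empirical MDP $\overline\M$ of a dataset $\Dc$, and the learnt MDP $\widehat\M$ have dynamics $T,\overline T,\widehat T$ and rewards $r,\overline r,\widehat r$ with values in $[-\R,\R]$. They share finite spaces $\mathcal S,\mathcal A$, an initial distribution $\mu_0$ and a discount $\gamma\in(0,1)$. For $f\in(0,1)$, the MDP $\M_f$ has dynamics $T_f=f\overline T+(1-f)\widehat T$ and rewards $r_f=f\overline r+(1-f)\widehat r$.

A stationary policy $\pi$ has occupancy $d^\pi_\M(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$ and return $J(\pi)=\langle d^\pi_\M,r\rangle/(1-\gamma)$. Its return in $\M_f$ is $J_f(\pi)$. Policies are compared in the metric $D(\pi,\pi')=\frac12\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

\textbf{The RAC objective.} Let $d$ be the state-action distribution of the data; our proofs allow any distribution. With $\rho^\pi=d^\pi_{\widehat\M}$, the conservative penalty is
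\[
\nu(\pi)=\E_{(s,a)\sim\rho^\pi}\left[\frac{\rho^\pi(s,a)-d(s,a)}{f d(s,a)+(1-f)\rho^\pi(s,a)}\right].
\]
Take $\beta,\lambda>0$ and $\alpha\in(0,\frac12)$, and abbreviate
\[
b=\frac{\beta}{1-\gamma},\qquad \kappa=\lambda(1-2\alpha).
\]
As in the original analysis, the learnt policy $\pi_o$ is any maximizer of
\begin{equation}\label{eq:obj}
J_f(\pi)-P(\pi),\qquad P(\pi)=b\,\nu(\pi)+\lambda\alpha D(\pi,\pi_\beta)+\lambda(1-\alpha)D(\pi,\pi_c).
\end{equation}

\textbf{Estimation error.} Let $|\Dc(s,a)|$ be the number of samples at $(s,a)$, replaced by a small positive number if there are none. We use the concentration assumption of Lin et al.

\begin{assumption}\label{as}
On an event $\mathcal E$ of probability at least $1-\delta$, where $\delta\in(0,\frac12)$, every pair $(s,a)$ satisfies
\[
\|\overline T(\cdot|s,a)-T(\cdot|s,a)\|_1\le\frac{C_{T,\delta}}{\sqrt{|\Dc(s,a)|}},\qquad
|\overline r(s,a)-r(s,a)|\le\frac{C_{r,\delta}}{\sqrt{|\Dc(s,a)|}}.
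\]
\end{assumption}

The original proof also uses these bounds at all pairs at once. If each of the two families is allowed its own failure probability $\delta$, read $1-2\delta$ for $1-\delta$ below. With $V=\R/(1-\gamma)$, define
\[
\eta(\pi)=\frac1{1-\gamma}\,\E_{(s,a)\sim d^\pi_\M}\left[f\,\frac{C_{r,\delta}+\gamma VC_{T,\delta}}{\sqrt{|\Dc(s,a)|}}+(1-f)\Big(|\widehat r-r|+\gamma V\|\widehat T-T\|_1\Big)\right].
\]
Inside an expectation, rewards and dynamics are evaluated at the sampled pair.

\section{Safe Policy Improvement with Two Regularizers}

\subsection{The Performance Bounds}

Part (a) of the published theorem assumes
\begin{equation}\label{eq:H}
\nu(\pi_o)>\nu(\pi_\beta)\quad\text{and}\quad\alpha>\tfrac12-\epsilon,\qquad\text{where }\ \epsilon=\frac{b\,[\nu(\pi_o)-\nu(\pi_\beta)]}{2\lambda D(\pi_o,\pi_\beta)}.\tag{H}
\end{equation}
Its part (b) assumes only $\alpha\in(0,\frac12)$. The following result covers both. Write
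\[
C_*=\frac1{f(1-f)(1-\gamma)},\qquad e_c=\eta(\pi_o)+\eta(\pi_c),\qquad e_\beta=\eta(\pi_o)+\eta(\pi_\beta).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, with probability at least $1-\delta$, for all $\beta,\lambda>0$ and $\alpha\in(0,\frac12)$,
\begin{equation}\label{eq:main}
J(\pi_o)\ge\max\{J(\pi_c)+\xi_1,\ J(\pi_\beta)+\xi_2\},
\end{equation}
where
\[
\xi_1=(\kappa-bC_*)D(\pi_o,\pi_c)-e_c,\qquad \xi_2=P(\pi_o)-P(\pi_\beta)-e_\beta.
\]
(a) If \eqref{eq:H} holds, then $\xi_2>0$ whenever $\lambda>\lambda_2:=e_\beta/[(2\alpha+2\epsilon-1)D(\pi_o,\pi_\beta)]$.

\noindent(b) If $\pi_o\ne\pi_c$, then $\xi_1>0$ exactly when $\lambda>\lambda_1:=[bC_*+e_c/D(\pi_o,\pi_c)]/(1-2\alpha)$.
\end{theorem}

The whole proof is in Appendices~\ref{ap:pre} and~\ref{ap:proof}.

\textbf{Remark 1.} The published margins have the same form, with a constant $C\ge C_*$ and an error term $\widetilde\eta$ in place of $C_*$ and $\eta$. The constant $C$ grows like the reciprocal of the smallest positive value of $d$. Once its exponent is corrected, $\widetilde\eta\ge\eta$. Hence \eqref{eq:main} implies the published inequality, so corrected, in both parts. Appendix~\ref{ap:const} checks this term by term.

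\textbf{Remark 2.} Statements (a) and (b) make explicit what the original argument establishes about ``large enough'' weights. The thresholds $\lambda_1$ and $\lambda_2$ involve $\pi_o$, which moves with $\lambda$. One therefore cannot conclude that increasing $\lambda$ will eventually meet them.

\subsection{Do Large Weights Give Strict Improvement?}

\citet{lin} assert that $\xi_1>0$ for large $\beta$ and $\lambda$ under \eqref{eq:H}, and for large $\lambda$ in general. Both assertions fail, whatever the MDP and the dataset.

\begin{theorem}\label{thm:limits}
(a) If \eqref{eq:H} holds, then $\kappa<bC_*$. Consequently $\xi_1\le0$, and this remains so if $C_*$ is replaced by a larger constant and $e_c$ by any nonnegative quantity. In particular, the published $\xi_1$ is not positive.

\noindent(b) If $\kappa>bC_*+2\R/(1-\gamma)^2$, then $\pi_o=\pi_c$. Thus, for fixed $\alpha,\beta$ and all large $\lambda$, no positive number can serve as $\xi_1$ in \eqref{eq:main}.
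\end{theorem}

Part (a) shows that the two halves of the original proof have incompatible requirements: the comparison with $\pi_c$ needs $\kappa>bC$, which \eqref{eq:H} forbids. Section~\ref{sec:ex} shows that no other formula for $\xi_1$ can rescue the claim under \eqref{eq:H}.

\subsection{Strict Improvement on a New Offline RL Task}

Our results allow any $\pi_c$, so they apply to a trained meta-policy on a new task. Strict improvement can be recovered by adding a counterpart of \eqref{eq:H} for $\pi_c$, or by keeping the weights small.

\begin{proposition}\label{prop}
On the event $\mathcal E$, each of the following implies $J(\pi_o)>\max\{J(\pi_c),J(\pi_\beta)\}$.

\noindent(a) Condition \eqref{eq:H} holds, $\pi_o\neq\pi_c$, and, with $\epsilon_c=b[\nu(\pi_o)-\nu(\pi_c)]/[2\lambda D(\pi_o,\pi_c)]$,
\[
\alpha<\tfrac12+\epsilon_c,\qquad \lambda>\max\left\{\lambda_2,\ \frac{e_c}{(1-2\alpha+2\epsilon_c)D(\pi_o,\pi_c)}\right\}.
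\]
(b) The weights satisfy $\lambda+\frac{b}{1-f}<\max_\pi J(\pi)-\max\{J(\pi_c),J(\pi_\beta)\}-2\sup_\pi\eta(\pi)$.
\end{proposition}

\section{Examples}\label{sec:ex}

\textbf{Setup.} Take one state and two actions with known rewards $0$ and $1$. Then $\overline\M=\widehat\M=\M$, and we may take $\eta\equiv0$. Let $\gamma=f=\frac12$, and identify a policy with its probability $p$ of choosing the rewarding action. Let $\pi_\beta$ be $p=0$, so that $d=(1,0)$. Then
\[
J(p)=2p,\qquad \nu(p)=\frac{2p}{2-p},\qquad b=2\beta.
\]
Fix any $\alpha\in(0,\frac12)$.

\textbf{(1) Can RAC lose to the meta-policy under \eqref{eq:H}?} Yes, for arbitrarily large weights. Let $\pi_c$ be $p=1$. Take $\beta>\frac13$ and $\lambda=2\beta/(1-2\alpha)$, so that $\kappa=2\beta$. Up to a constant, the objective \eqref{eq:obj} is the strictly concave function $(2+2\beta)p-4\beta p/(2-p)$. Its maximizer is
\[
p_o=2-2\sqrt{\beta/(1+\beta)}\in(0,1).
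\]
Since $2\lambda\epsilon=4\beta/(2-p_o)>\kappa$, condition \eqref{eq:H} holds. Yet $J(\pi_o)=2p_o<2=J(\pi_c)$, and $J(\pi_o)\to0$ as $\beta$ and $\lambda$ grow. This also contradicts Proposition~1 of \citet{lin}.

\textbf{(2) Can the hypotheses of Proposition~\ref{prop} be met?} Yes. Let $\pi_c$ be any $p<1$, with $\beta=\frac18$ and $\lambda=\frac12$. The objective has slope at least $2-8\beta-\lambda>0$, so $p_o=1$. Then $\epsilon=\frac12$ and $\epsilon_c>0$, and condition (a) holds. For the same $\pi_c$, condition (b) holds for all sufficiently small weights.

\section{Conclusion}

The performance bounds for RAC follow from the flow equation, a harmonic mean identity and the triangle inequality. The same tools show that large weights do not force strict improvement over the meta-policy. These conclusions concern the total-variation objective \eqref{eq:obj}. They do not bear on the experiments of \citet{lin}, which use KL regularizers.

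\appendix

\section{Preliminaries}\label{ap:pre}

\begin{lemma}\label{lem:flow}
Let $x$ be the occupancy of $\pi$ under dynamics $T_1$, and $x'$ that of $\pi'$ under dynamics $T_2$. Then
\[
(1-\gamma)\|x-x'\|_1\le2D(\pi,\pi')+\gamma\,\E_x\|T_1-T_2\|_1.
\]
\end{lemma}

\begin{proof}
The state marginals of $x$ and $x'$ satisfy the flow equations $y=(1-\gamma)\mu_0+\gamma xT_1$ and $y'=(1-\gamma)\mu_0+\gamma x'T_2$. Since $x(s,a)=y(s)\pi(a|s)$ and $x'(s,a)=y'(s)\pi'(a|s)$,
\[
\|x-x'\|_1\le2D(\pi,\pi')+\|y-y'\|_1\le2D(\pi,\pi')+\gamma\|x(T_1-T_2)\|_1+\gamma\|(x-x')T_2\|_1.
\]
The last two norms are at most $\E_x\|T_1-T_2\|_1$ and $\|x-x'\|_1$.
\end{proof}

\begin{lemma}\label{lem:nu}
For all policies, $|\nu(\pi)-\nu(\pi')|\le C_*D(\pi,\pi')$.
\end{lemma}

\begin{proof}
For a pair $z=(s,a)$ and $u\geq0$, put $m=fd(z)+(1-f)u$ and $h_z(u)=u\,d(z)/m$, with $h_z\equiv0$ if $d(z)=0$. This is a weighted harmonic mean of $u$ and $d(z)$. For $u>0$, multiplying $(1-f)(u-d(z))=m-d(z)$ by $u/m$ gives $(1-f)\,u(u-d(z))/m=u-h_z(u)$. Set $u=\rho^\pi(z)$ and sum:
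\begin{equation}\label{eq:harm}
(1-f)\,\nu(\pi)=1-\sum_zh_z(\rho^\pi(z)).
\end{equation}
For $d(z)>0$ we have $h_z'(u)=fd(z)^2/m^2\in[0,1/f]$. Hence, by Lemma~\ref{lem:flow} with $T_1=T_2=\widehat T$,
\[
(1-f)[\nu(\pi)-\nu(\pi')]\le\frac1f\sum_z\big(\rho^{\pi'}(z)-\rho^\pi(z)\big)_+=\frac{\|\rho^{\pi'}-\rho^\pi\|_1}{2f}\le\frac{D(\pi,\pi')}{f(1-\gamma)}.
\]
Exchanging $\pi$ and $\pi'$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:proof}

Work on $\mathcal E$. For any policy $\pi$, let $x=d^\pi_\M$ and $x'=d^\pi_{\M_f}$. Lemma~\ref{lem:flow} and Assumption~\ref{as} give
\[
|J_f(\pi)-J(\pi)|=\frac{|\langle x,r_f-r\rangle+\langle x'-x,r_f\rangle|}{1-\gamma}\le\frac{\E_x\big[|r_f-r|+\gamma V\|T_f-T\|_1\big]}{1-\gamma}\le\eta(\pi),
\]
where the last step uses $T_f-T=f(\overline T-T)+(1-f)(\widehat T-T)$ and the same identity for rewards. Optimality of $\pi_o$ says that $J_f(\pi_o)-J_f(\pi)\ge P(\pi_o)-P(\pi)$. Therefore, for every $\pi$,
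\begin{equation}\label{eq:comp}
J(\pi_o)-J(\pi)\ge P(\pi_o)-P(\pi)-\eta(\pi_o)-\eta(\pi).
\end{equation}

\subsection{Comparison with $\pi_c$}

The triangle inequality $D(\pi_o,\pi_\beta)-D(\pi_c,\pi_\beta)\ge-D(\pi_o,\pi_c)$ and Lemma~\ref{lem:nu} give
\begin{equation}\label{eq:c}
P(\pi_o)-P(\pi_c)\ge\kappa D(\pi_o,\pi_c)+b[\nu(\pi_o)-\nu(\pi_c)]\ge(\kappa-bC_*)D(\pi_o,\pi_c).
\end{equation}
So \eqref{eq:comp} at $\pi=\pi_c$ yields $J(\pi_o)\ge J(\pi_c)+\xi_1$. Statement (b) is a rearrangement of $\xi_1>0$.

\subsection{Comparison with $\pi_\beta$}

At $\pi=\pi_\beta$, inequality \eqref{eq:comp} is exactly $J(\pi_o)\ge J(\pi_\beta)+\xi_2$. Under \eqref{eq:H}, the triangle inequality $D(\pi_o,\pi_c)-D(\pi_\beta,\pi_c)\ge-D(\pi_o,\pi_\beta)$ gives
\[
\xi_2+e_\beta\ge b[\nu(\pi_o)-\nu(\pi_\beta)]-\kappa D(\pi_o,\pi_\beta)=\lambda(2\alpha+2\epsilon-1)D(\pi_o,\pi_\beta)>0,
\]
which proves (a). \qed

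\section{Proofs of Theorem~\ref{thm:limits} and Proposition~\ref{prop}}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) The condition $\alpha>\frac12-\epsilon$ says that $\kappa<2\lambda\epsilon$, and Lemma~\ref{lem:nu} says that $2\lambda\epsilon\le bC_*$.

(b) Inequality \eqref{eq:c} does not use $\mathcal E$. Combine it with the optimality of $\pi_o$, and then with Lemma~\ref{lem:flow} for $T_1=T_2=T_f$:
\[
(\kappa-bC_*)D(\pi_o,\pi_c)\le J_f(\pi_o)-J_f(\pi_c)\le\frac{2\R}{(1-\gamma)^2}D(\pi_o,\pi_c).
\]
The hypothesis on $\kappa$ forces $D(\pi_o,\pi_c)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(a) Theorem~\ref{thm:main}(a) gives $J(\pi_o)>J(\pi_\beta)$. The middle expression in \eqref{eq:c} equals $\lambda(1-2\alpha+2\epsilon_c)D(\pi_o,\pi_c)$, which exceeds $e_c$. So \eqref{eq:comp} gives $J(\pi_o)>J(\pi_c)$.

(b) The harmonic--arithmetic mean inequality gives $0\le h_z(u)\le fu+(1-f)d(z)$. By \eqref{eq:harm}, $0\le\nu\le1/(1-f)$, and so $0\le P\le\lambda+b/(1-f)$. Apply \eqref{eq:comp} to an optimal policy of $\M$.
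\end{proof}

\section{Comparison with the Published Constants}\label{ap:const}

\textbf{The margins.} An auxiliary parameter $\lambda_0$ cancels from the formula for $\xi_1$ in \citet[Appendix~C]{lin}. Their margins are then
\[
\widetilde\xi_1=(\kappa-bC)D(\pi_o,\pi_c)-\widetilde\eta(\pi_o)-\widetilde\eta(\pi_c),\qquad
\widetilde\xi_2=P(\pi_o)-P(\pi_\beta)-\widetilde\eta(\pi_o)-\widetilde\eta(\pi_\beta).
\]
Here $C=2(L_1+L_2)/(1-\gamma)$, where $L_1=\max\{\frac1f,\frac1{1-f}\}$ and $L_2$ bounds $1/(f^2d(s,a))$ on the support of $d$. Since $\frac1{f(1-f)}=\frac1f+\frac1{1-f}\le2L_1$, we have $C_*\le C$.

With expectations under $d^\pi_\M$, their error term is the case $k=2$ of
\begin{align*}
\widetilde\eta(\pi)={}&\frac{2\gamma(1-f)\R}{(1-\gamma)^2}D_{tv}(\widehat T,T)
+\frac{\gamma^kfC_{T,\delta}\R}{(1-\gamma)^2}\,\E\sqrt{\frac{|\mathcal A|}{|\Dc(s)|}\sum_{a}\frac{\pi(a|s)^2}{\pi_\beta(a|s)}}\\
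&+\frac{C_{r,\delta}}{1-\gamma}\,\E\frac1{\sqrt{|\Dc(s,a)|}}+\frac{\E|\widehat r-r|}{1-\gamma},
\end{align*}
where $D_{tv}(\widehat T,T)=\frac12\max_{s,a}\|\widehat T-T\|_1$. The second term comes from \citet{cql} and relies on their convention that $\pi_\beta$ is the empirical action frequency, so that $|\Dc(s,a)|\ge|\Dc(s)|\pi_\beta(a|s)$. Under this convention, Cauchy--Schwarz gives
\[
\sum_a\frac{\pi(a|s)}{\sqrt{|\Dc(s,a)|}}\le\sqrt{\frac{|\mathcal A|}{|\Dc(s)|}\sum_a\frac{\pi(a|s)^2}{\pi_\beta(a|s)}}.
\]
For $k=1$ we obtain $\eta\le\widetilde\eta$ term by term, and hence $\xi_1\ge\widetilde\xi_1$ and $\xi_2\ge\widetilde\xi_2$. Equivalently, the printed formulas are valid once $C_{T,\delta}$ is enlarged to $C_{T,\delta}/\gamma$.

\textbf{The exponent must be corrected.} Take a start state with reward $0$ and two absorbing states $s_\pm$ with rewards $\pm1$. From the start, actions $1$ and $2$ lead to $s_+$ with probabilities $\frac12$ and $\frac14$, and otherwise to $s_-$. Let $\gamma=\frac1{10}$, $f=\frac12$, $\R=1$ and $\widehat\M=\M$. Draw one independent sample at each pair, so that $\pi_\beta$ and $d$ are uniform. Assumption~\ref{as} holds surely with $C_{T,\delta}=2$ and $C_{r,\delta}=0$. For $k=2$, every policy has $\widetilde\eta(\pi)\le\sqrt2/81$. Let $\pi_c$ always take action $1$.

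With probability $\frac18$, the sample of action $1$ at the start reaches $s_-$ and that of action $2$ reaches $s_+$. In $\M_f$ the two actions then reach $s_+$ with probabilities $\frac14$ and $\frac58$. As $\beta,\lambda\to0$, the probability that $\pi_o$ starts with action $2$ tends to one, so
\[
J(\pi_o)-J(\pi_c)\to-\frac1{18}<-\frac{2\sqrt2}{81}\le\liminf\widetilde\xi_1.
\]
For small weights, the inequality with $k=2$ therefore fails with probability at least $\frac18$, which exceeds $2\delta$ when $\delta<\frac1{16}$.

\end{document}
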